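# A SHORT PROOF OF STONE'S THEOREM ON ADAPTIVE ESTIMATION OF A LOCATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stone proved in 1975 that the center of an unknown symmetric distribution on the line has a nonrandomized, translation and scale invariant estimator that is asymptotically normal with variance $1/(n\mathscr I)$, where the Fisher information $\mathscr I$ may be infinite. We give a short, self-contained proof, assuming only symmetry and independent sampling. A small part of the sample selects one function from a fixed list, and the remainder is used for a Newton step. No density is estimated, and one inequality covers both finite and infinite information. Invariance is obtained afterward by conditioning on the first two distinct observations.

*Key words and phrases.* Location parameter, adaptive estimators, Fisher information, score matching.

## 1. Introduction and summary of results

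Let $X, X_1, X_2,\dots$ be independent with a common distribution $F$ that is symmetric about the origin. The data are $Y_j=\theta+X_j$, $1\le j\le n$, and neither $\theta$ nor $F$ is known. The Fisher information is $\mathscr I=\int (f'/f)^2f\,dx$ when $F$ has an absolutely continuous density $f$, and $\mathscr I=\infty$ when it has none. We read $1/\infty$ as $0$ and $N(0,0)$ as the unit mass at the origin. An estimator is *nonrandomized* if it is a Borel function of the data. It is *translation and scale invariant* if replacing each $Y_j$ by $cY_j+d$, with $c>0$, changes its value $t$ into $ct+d$.

Our purpose is to give a simple proof of the main result of Stone [17].

**Theorem 1.1** (Stone). *One can construct, without knowledge of $F$, nonrandomized translation and scale invariant estimators $\hat\theta_n$ such that, for every $\theta$ and every symmetric $F$,*

$$\mathscr L\big(n^{1/2}(\hat\theta_n-\theta)\big)\to N(0,1/\mathscr I)\qquad\text{as } n\to\infty. \tag{1.1}$$

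The proof gives slightly more. Suppose that $\mathscr I<\infty$, and set $\ell=-f'/f$, with $\ell=0$ wherever this is undefined. Since $f'$ vanishes at any zero of $f$ at which it exists, $f'=-\ell f$ almost everywhere. A density cannot be constant, so $\mathscr I=E\ell^2(X)>0$. Put

$$\chi=\ell/\mathscr I\quad\text{if }\mathscr I<\infty,\qquad\qquad \chi=0\quad\text{if }\mathscr I=\infty .$$

In both cases $\chi$ is odd and $E\chi^2(X)=1/\mathscr I$. By the central limit theorem, (1.1) therefore follows from the expansion that we shall prove:

$$n^{1/2}(\hat\theta_n-\theta)=n^{-1/2}\sum_{j=1}^n\chi(X_j)+o_p(1). \tag{1.2}$$

The problem goes back to Stein [16], and van Eeden [19] and Beran [1] solved it under restrictions on $F$. Stone removed the restrictions by a detailed study of a kernel density estimate and its derivatives, with random bandwidth and truncation. Koul and Susarla [12] extended his result to regression. The now standard shorter proof is due to Bickel [2] and Schick [15]; see van der Vaart [18, Section 25.8]. It combines sample splitting, a truncated kernel estimate of $\ell$, a discretized initial estimator and contiguity. It requires $\mathscr I<\infty$, and invariance is not part of its conclusion. More recent work has sought finite-sample bounds. Gupta, Lee and Price [6] obtain them by kernel methods when the variance is finite, and Wang and Gao [20] obtain optimal rates, up to constants, under shape restrictions.

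The proof below uses no density estimate, discretization, contiguity or scale estimate. Its main tools are the Riesz representation theorem, Taylor's formula and Chebyshev's inequality. No result from the literature on adaptive estimation is assumed.

To motivate the construction, let $\psi$ be an odd smooth function of compact support, and write

$$a(\psi)=E\psi'(X),\qquad b(\psi)=E\psi^2(X),\qquad Q(\psi)=2a(\psi)-b(\psi).$$

A Newton step for the equation $\sum_j\psi(Y_j-t)=0$ has asymptotic variance $b/a^2$. This is at most $1/Q$ when $Q>0$, and the supremum of $Q$ is $\mathscr I$. So it suffices to find a $\psi$ for which $Q(\psi)$ is nearly maximal. Since $Q(\psi)$ is the mean of a known bounded function of $X$, this can be done by comparing sample averages.

Let $\mathscr C$ be the set of odd functions in $C_c^\infty(\mathbb R)$, with the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. It is separable, because $\psi\mapsto(\psi,\psi')$ embeds it in $C_0(\mathbb R)^2$. Fix a dense sequence $\psi_1,\psi_2,\dots$ in $\mathscr C$. By inserting enough copies of the zero function before each term, we may arrange that

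$$|\psi_k|,\ |\psi_k'|,\ |\psi_k''|\le k\qquad\text{for all } k. \tag{1.3}$$

For $n\ge 8$ put $m=\lfloor n^{2/3}\rfloor$, $N=n-m\ge m$ and $K=\lfloor\log n\rfloor$. The *first block* consists of $Y_1,\dots,Y_m$, and the *second block* of the other $N$ observations. The initial estimator is

$$\bar\theta_n=K\arg\Big(\frac1m\sum_{j\le m}e^{iY_j/K}\Big), \tag{1.4}$$

where $\arg$ takes values in $(-\pi,\pi]$ and $\arg 0=0$. Let $\hat\psi$ be the first of $\psi_1,\dots,\psi_K$ that maximizes

$$\hat Q(\psi)=\frac1m\sum_{j\le m}(2\psi'-\psi^2)(Y_j-\bar\theta_n). \tag{1.5}$$

The second block is then used to form

$$\hat a_n=\frac1N\sum_{j>m}\hat\psi'(Y_j-\bar\theta_n),\qquad \tilde\theta_n=\bar\theta_n+\frac1{N\hat a_n}\sum_{j>m}\hat\psi(Y_j-\bar\theta_n). \tag{1.6}$$

If $n<8$ or $\hat a_n=0$, take $\tilde\theta_n=Y_1$. This defines Borel functions $T_n$, not involving $F$, with $\tilde\theta_n=T_n(Y_1,\dots,Y_n)$.

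The estimator $\tilde\theta_n$ is not invariant. To make it so, let $\tau$ be the first index with $Y_\tau\ne Y_1$, put $S=Y_\tau-Y_1$, and set

$$\hat\theta_n=Y_1+S\,T_{n-\tau}\Big(\frac{Y_{\tau+1}-Y_1}{S},\dots,\frac{Y_n-Y_1}{S}\Big). \tag{1.7}$$

If there is no such index below $n$, take $\hat\theta_n=Y_1$.

Most of these ingredients have earlier sources.

- The identity $\sup Q=\mathscr I$ is a form of Huber's characterization of Fisher information [7, Theorem 3], and our proof of it follows [8, Theorem 4.2].
- The criterion (1.5) is that of Cox [3], called score matching since Hyvärinen [9]. The closest constructions known to us are Jin's adaptive estimator [11], based on spline estimates of $\ell$, and the convex $M$-estimators of Feng, Kao, Xu and Samworth [4], who make the link between $Q$ and $b/a^2$ explicit.
- Choosing an estimator by its estimated variance is an idea of Jaeckel [10], and Newey [13] adapts by means of a growing list of moment conditions.
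- The small training block is Bickel's device [2]. A Newton step with a general odd function is also used in [6].
- Estimators based on the empirical characteristic function, such as (1.4), are classical [5]. So are standardized differences like those in (1.7), as in Pitman [14].

What we add is the way these are combined. Invariance is postponed to (1.7), which leaves us free to use a crude initial estimator and a fixed finite list of functions. Inequality (2.2) then handles all symmetric $F$ at once. The estimator is designed for ease of proof. We make no claim about its finite-sample behavior or about uniformity in $F$, and we do not reanalyze the particular kernel estimator of [17].

Section 2 concerns $Q$, and Section 3 its empirical version. Section 4 shows that $\tilde\theta_n$ satisfies (1.2). Section 5 transfers this to $\hat\theta_n$, which proves Theorem 1.1, and shows that the estimator can also be made independent of the order of the observations. Throughout, $\theta$ and the symmetric distribution $F$ are arbitrary but fixed.

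## 2. Properties of the criterion

When $\mathscr I<\infty$, integration by parts gives

$$a(\psi)=E\,\psi(X)\ell(X),\qquad \psi\in\mathscr C. \tag{2.1}$$

**Proposition 2.1.** $\sup_{\psi\in\mathscr C}Q(\psi)=\mathscr I$.

*Proof.* Denote the supremum by $J$. If $\mathscr I<\infty$, then (2.1) gives $Q(\psi)=\mathscr I-E(\psi(X)-\ell(X))^2$. Hence $J\le\mathscr I$, and it remains to prove that $\mathscr I\le J$ when $J<\infty$.

For $\psi\in\mathscr C$ we have $2c\,a(\psi)-c^2b(\psi)=Q(c\psi)\le J$ for all real $c$. Therefore $a(\psi)^2\le J\,b(\psi)$. This inequality extends to every $\psi\in C_c^\infty(\mathbb R)$, since by symmetry, passing to the odd part of $\psi$ preserves $a$ and does not increase $b$. By the Riesz representation theorem there is a $u\in L^2(F)$ with $\int u^2\,dF\le J$ and

$$\int\psi'\,dF=\int\psi u\,dF,\qquad \psi\in C_c^\infty(\mathbb R).$$

Put $p(x)=-\int_{(-\infty,x]}u\,dF$. Fubini's theorem gives $\int\psi'p\,dx=\int\psi u\,dF=\int\psi'\,dF$. Thus $F(dx)-p(x)\,dx$ has zero distributional derivative, and so is a constant multiple of Lebesgue measure. Its mass on $(x-1,x]$ tends to zero as $x\to-\infty$, so the constant is zero. Hence $p$ is a density for $F$, and $p(x)=-\int_{-\infty}^x up\,dy$. It follows that $p$ is absolutely continuous, that $p'=-up$ almost everywhere, and that $\mathscr I=\int u^2\,dF\le J$. ∎

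**Proposition 2.2.** *If $\psi\in\mathscr C$ and $Q(\psi)>0$, then $a(\psi)\ge Q(\psi)/2$ and*

$$E\Big(\frac{\psi(X)}{a(\psi)}-\chi(X)\Big)^2\le\frac1{Q(\psi)}-\frac1{\mathscr I}. \tag{2.2}$$

*Proof.* The first assertion holds because $b\ge0$. Next, $E\psi(X)\chi(X)=a/\mathscr I$. This follows from (2.1) if $\mathscr I<\infty$, and both sides vanish if $\mathscr I=\infty$. The left side of (2.2) therefore equals $b/a^2-1/\mathscr I$. Finally, $a^2-bQ=(a-b)^2\ge0$, so $b/a^2\le1/Q$. ∎

## 3. Properties of the empirical criterion

Write $\delta_n=\bar\theta_n-\theta$, so that $Y_j-\bar\theta_n=X_j-\delta_n$.

**Proposition 3.1.** $\delta_n=O_p(Km^{-1/2})$.

*Proof.* Let $W=m^{-1}\sum_{j\le m}e^{iX_j/K}$. By symmetry $EW=E\cos(X/K)$, which is real and tends to $1$. Also $E|W-EW|^2\le1/m$. Hence $\operatorname{Re}W\to1$ in probability and $\operatorname{Im}W=O_p(m^{-1/2})$, so $\arg W=O_p(m^{-1/2})$. Since $\theta/K\to0$, with probability tending to one we have

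$$\bar\theta_n=K\arg(e^{i\theta/K}W)=\theta+K\arg W. \qquad ∎$$

From now on $Q(\hat\psi)$ and $a_n=a(\hat\psi)$ denote the values of the functionals $Q$ and $a$ at the random function $\hat\psi$. They depend only on the first block.

**Proposition 3.2.** *$Q(\hat\psi)\to\mathscr I$ and $\hat a_n-a_n\to0$ in probability. If $\mathscr I=\infty$, the first statement means that $P(Q(\hat\psi)>M)\to1$ for every $M$.*

*Proof.* Let $h_1,\dots,h_K$ be nonrandom functions with $|h_k|,|h_k'|\le4K^2$, and let $B$ be the index set of either block. Then

$$\max_{k\le K}\Big|\frac1{|B|}\sum_{j\in B}h_k(X_j-\delta_n)-Eh_k(X)\Big|\le4K^2|\delta_n|+\sum_{k\le K}\Big|\frac1{|B|}\sum_{j\in B}h_k(X_j)-Eh_k(X)\Big|. \tag{3.1}$$

Each of the $K$ terms in the last sum has second moment at most $16K^4/m$, so the sum has mean at most $4K^3m^{-1/2}$. By Proposition 3.1, the right side of (3.1) is thus $O_p(K^3m^{-1/2})=o_p(1)$.

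In view of (1.3), we may take $h_k=\psi_k'$ and the second block. This gives $\hat a_n-a_n=o_p(1)$.

We may also take $h_k=2\psi_k'-\psi_k^2$ and the first block. This gives $\max_{k\le K}|\hat Q(\psi_k)-Q(\psi_k)|=o_p(1)$. By the choice of $\hat\psi$ and Proposition 2.1,

$$\max_{k\le K}Q(\psi_k)-o_p(1)\le Q(\hat\psi)\le\mathscr I .$$

Since $Q$ is continuous on $\mathscr C$ and the $\psi_k$ are dense, the maximum tends to $\sup_{\mathscr C}Q=\mathscr I$. ∎

## 4. Noninvariant estimators

**Theorem 4.1.** *For every $\theta$ and every symmetric $F$, the estimator $\tilde\theta_n$ of (1.6) satisfies (1.2).*

*Proof.* Let $G_n$ be the event $\{Q(\hat\psi)>0\}$. Since $\mathscr I>0$, Proposition 3.2 shows that $P(G_n)\to1$, so we may work on $G_n$. There $0<1/a_n\le2/Q(\hat\psi)$ by Proposition 2.2. Using Proposition 3.2 again, we obtain

$$1/a_n=O_p(1),\qquad \hat a_n/a_n=1+o_p(1). \tag{4.1}$$

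In particular, $\hat a_n\ne0$ with probability tending to one.

By Taylor's formula and (1.3),

$$\big|\hat\psi(Y_j-\bar\theta_n)+\delta_n\hat\psi'(Y_j-\bar\theta_n)-\hat\psi(X_j)\big|\le K\delta_n^2 .$$

Averaging over the second block and using (1.6), we find that when $\hat a_n\neq0$,

$$\Big|\hat a_n(\tilde\theta_n-\theta)-\frac1N\sum_{j>m}\hat\psi(X_j)\Big|\le K\delta_n^2 .$$

By Proposition 3.1, $N^{1/2}K\delta_n^2=O_p(n^{-1/6}\log^3n)=o_p(1)$. Multiplying by $N^{1/2}/a_n$ and using (4.1) therefore gives

$$\frac{\hat a_n}{a_n}\,N^{1/2}(\tilde\theta_n-\theta)=N^{-1/2}\sum_{j>m}\chi(X_j)+V_n+o_p(1), \tag{4.2}$$

where

$$V_n=N^{-1/2}\sum_{j>m}\Big(\frac{\hat\psi(X_j)}{a_n}-\chi(X_j)\Big).$$

Condition on the first block, which determines $\hat\psi$, $a_n$ and $G_n$. The terms of $V_n$ are then independent, and they have mean zero because $\hat\psi$ and $\chi$ are odd. By (2.2) and Chebyshev's inequality, on $G_n$,

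$$P\big(|V_n|>\varepsilon\mid X_1,\dots,X_m\big)\le\varepsilon^{-2}\Big(\frac1{Q(\hat\psi)}-\frac1{\mathscr I}\Big).$$

The right side tends to zero in probability by Proposition 3.2. The left side is at most one, so taking expectations shows that $V_n=o_p(1)$.

Finally, $m/n\to0$ and $\chi(X)$ has mean zero and finite variance. Hence the first term on the right of (4.2) is $O_p(1)$ and differs from $n^{-1/2}\sum_{j\le n}\chi(X_j)$ by $o_p(1)$. Now (1.2) follows from (4.1) and (4.2). ∎

## 5. Invariant estimators

**Theorem 5.1.** *The estimator $\hat\theta_n$ of (1.7) is nonrandomized, is translation and scale invariant, and does not involve $F$. It satisfies (1.2) for every $\theta$ and every symmetric $F$.*

*Proof.* A map $y\mapsto cy+d$ with $c\ne0$ leaves $\tau$ and the arguments of $T_{n-\tau}$ unchanged. It sends $Y_1$ to $cY_1+d$ and $S$ to $cS$. This proves invariance, and the other two properties are clear from the definition.

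If $F$ is the unit mass at zero, then $\hat\theta_n=\theta$ and $\chi=0$, so (1.2) holds. Otherwise $\tau$, defined from the infinite sequence $Y_1,Y_2,\dots$, is almost surely finite. Condition on $\tau=r$ and on $X_1,\dots,X_r$. These variables determine both $S\ne0$ and the event $\{\tau=r\}$, so $X_{r+1},X_{r+2},\dots$ remain independent with distribution $F$. The variables

$$Z_j=\frac{Y_j-Y_1}{S}=\theta'+\frac{X_j}{S},\qquad j>r,\qquad\text{where }\theta'=-\frac{X_1}{S},$$

are thus a sample from a symmetric location model with fixed center $\theta'$. Its information is $S^2\mathscr I$, and the function that plays the role of $\chi$ for it is $x\mapsto\chi(Sx)/S$. For $n>r$,

$$\hat\theta_n-\theta=S\big(T_{n-r}(Z_{r+1},\dots,Z_n)-\theta'\big).$$

Theorem 4.1, applied to this model, shows that under the conditional law

$$(n-r)^{1/2}(\hat\theta_n-\theta)=(n-r)^{-1/2}\sum_{j=r+1}^n\chi(X_j)+o_p(1).$$

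Since $r$ is fixed, (1.2) holds under the conditional law. That is, the conditional probability that the remainder in (1.2) exceeds $\varepsilon$ in absolute value tends to zero almost surely. By bounded convergence, so does the unconditional probability. ∎

Since (1.2) implies (1.1), this completes the proof of Theorem 1.1.

The estimator of [17] does not depend on the order of the observations. Theorem 1.1 does not ask for this property, but it is easily recovered. Let $\theta_n^*$ be the median of the $n!$ values of $\hat\theta_n$ obtained by permuting the data, with the usual midpoint convention.

**Theorem 5.2.** *The estimator $\theta_n^*$ is a symmetric function of the observations and has all the properties listed in Theorem 5.1.*

*Proof.* Only (1.2) needs proof. The sum in (1.2) is unchanged by permutations. Hence for each of the $n!$ permuted estimators, the remainder in (1.2) exceeds $\varepsilon$ in absolute value with the same probability $p_n$, and $p_n\to0$. If the remainder for $\theta_n^*$ exceeds $\varepsilon$ in absolute value, then so do at least half of these $n!$ remainders. By Markov's inequality this has probability at most $2p_n$. ∎
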